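\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pen}{\mathrm{Pen}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}
\title{An Exact Oracle Inequality for the Hierarchy of Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Nested Block Model (NBM) of Noroozi and Pensky has $n$ nodes, $K$ communities and $L$ meta-communities. It runs from the Degree Corrected Block Model (DCBM) at $L=1$ to the Popularity Adjusted Block Model (PABM) at $L=K$. The known oracle inequality for its probability matrix has leading constant 3 and a remainder of order $(nL+K^2)\ln n+n\ln K$. We remove the factor $\ln n$, and then find the best possible remainder, constants included. If the connection probabilities do not exceed $\rho$ and $\sigma^2=\max_{0\le p\le\rho}p(1-p)$, this remainder is $\sigma^2(2nL+4n\ln K)$, provided $K\to\infty$ and $K^2\ll nL+n\ln K\ll\rho n^2$. It is attained within a factor $1+\eps$ by an estimator that knows none of $K$, $L$, $\rho$, for an arbitrary true matrix and a comparison matrix satisfying a regularity condition. A matching lower bound gives the exact asymptotic minimax risk at every level of the hierarchy. For the minimax risks of the DCBM and the PABM, no regularity is needed.

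\medskip\noindent{\bf AMS Subject Classification}: Primary 62C20, 62H30. Secondary 05C80.
\end{abstract}

\section{Introduction}

Let $A$ be the adjacency matrix of a simple undirected graph on $n$ nodes. Its entries above the diagonal are independent Bernoulli variables, and we wish to estimate $P_*=\EE A$ in squared Frobenius norm.

Block models make this possible by dividing the nodes into $K$ communities. In the Stochastic Block Model (SBM), an edge probability depends on the two communities alone. The DCBM of Karrer and Newman (2011) gives each node one multiplicative weight, and the PABM of Sengupta and Chen (2018) gives it one weight per community. Noroozi and Pensky (2020) joined these models in the NBM, where communities form $L$ meta-communities and a node has one weight for each of them. Their main result (Theorem 1) says that, with high probability, a penalized least squares estimator satisfies
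\begin{equation}\label{eq:old}
\|\hat P-P_*\|_F^2\le 3\left[\|P-P_*\|_F^2+C_1(nL+K^2)\ln n+C_2\,n\ln K\right]
\end{equation}
for any given NBM matrix $P$. They suggest that the factor $\ln n$ may be unnecessary, and they give no lower bound.

More is known for the simplest and the richest models. For the SBM, Gao, Lu and Zhou (2015) found the minimax rate $K^2+n\ln K$. Klopp, Tsybakov and Verzelen (2017) showed that it is multiplied by $\rho$ when the probabilities are at most $\rho$, as long as consistent estimation is possible. Klopp et al.\ (2019) treat more general structured matrices. For the PABM, Noroozi, Rimal and Pensky (2021) obtained an error of order $nK+K^2\ln n$, and of order $\rho nK+K^2+n\ln K$ when $K$ is known and the graph is not too sparse. Later work on the hierarchy, such as Bhadra, Tang and Sengupta (2025), deals with clustering and with testing one model against another. We know of no published improvement of \eqref{eq:old} for general $L$, and of no exact minimax constant in this loss for the DCBM, the NBM or the PABM.

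The goal of this paper is to find the best form of \eqref{eq:old}. We first show that $\ln n$ can be dropped for the same estimator. Our main result then replaces the right-hand side, in expectation and for regular $P$, by
\[
(1+\eps)\left[\|P-P_*\|_F^2+\sigma^2(2nL+4n\ln K)\right]+C\sigma^2(n+K^2),
\]
and we prove that neither 2 nor 4 can be lowered. For dense graphs, the minimax risk is therefore asymptotically $nL/2+n\ln K$.

It is not automatic that the costs of the node weights and of clustering simply add. For Gaussian model selection among $e^x$ subspaces of dimension $D$, the minimal penalty of Birg\'e and Massart (2007) is proportional to $D+2\sqrt{Dx}+2x$. Here $D=nL$ and $x=n\ln K$, so the cross term would be of leading order when $L\asymp\ln K$. It can be avoided because, near a pilot estimator, the models given by different clusterings are almost \emph{parallel} affine spaces.

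Several tools are borrowed. Lemma~\ref{lem:agg} combines the aggregating algorithm of Vovk (1990), the curvature condition of Haussler, Kivinen and Warmuth (1998), and progressive averaging (see Catoni, 2004). The pilot is a version of $Q$-aggregation (Dai, Rigollet and Zhang, 2012; Lecu\'e and Rigollet, 2014), and linearizing around it is Le Cam's one-step idea. The lower bound uses the van Trees method (Gill and Levit, 1995) and the truncated second moment method of Banks et al.\ (2018), in the form given for Gaussian noise by Niles-Weed and Zadik (2020). We prove the versions that we need.

\section{The Nested Block Model}

Write $[n]=\{1,\dots,n\}$. A \emph{structure} $m=(K,L,z,c)$ consists of integers $1\le L\le K\le n$ and maps $z:[n]\to[K]$, $c:[K]\to[L]$. Empty classes are allowed. The map $g=c\circ z$ is the \emph{meta-partition}. Let $n_k=|z^{-1}(k)|$ and $N_l=|g^{-1}(l)|$. The class $\Im(K,L)$ consists of all $P\in[0,1]^{n\times n}$ such that, for some $z$ and $c$,
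\begin{equation}\label{eq:model}
P_{ij}=B_{z(i),z(j)}\,H_{i,g(j)}\,H_{j,g(i)},\qquad B=B^T\in\RR_+^{K\times K},\quad H\in\RR_+^{n\times L}.
\end{equation}
We do not impose the identifiability assumptions A1 and A2 of Noroozi and Pensky (2020). Put
\[
d=d_m=nL+K^2,\qquad R=R_m=d+n\ln K .
\]
Since $L^K\le e^{K(K-1)}$, we have $\sum_m e^{-R_m}\le\sum_{K,L}e^{-K-nL}\le1$.

Let $\cB_\rho$ be the set of symmetric matrices with zero diagonal and entries in $[0,\rho]$. Set $p_0=\min(\rho,1/2)$ and $\sigma^2=p_0(1-p_0)$, so that $\rho/4\le\sigma^2\le\rho$. By $P^\circ$ we denote $P$ with its diagonal set to zero.

For $0\le\gamma\le1/4$, the \emph{regular} class $\Im_\gamma(K,L,\rho)$ consists of the matrices \eqref{eq:model} with
\[
\gamma\rho\le P_{ij}\le\rho\ \ \text{for all } i,j,\qquad N_l\ge\gamma n/L\ \ \text{for all } l .
\]
Community sizes are arbitrary. For $\gamma=0$, the only restriction is $P_{ij}\le\rho$.

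\section{Penalized least squares without the logarithm}

The estimator in \eqref{eq:old} minimizes $\|A-P\|_F^2+\Pen(K,L)$ over $K$, $L$ and $P\in\Im(K,L)$. It works with a smaller penalty.

\begin{theorem}\label{th:ls}
Let $0<\eps\le1$ and $\Pen(K,L)=C_0\eps^{-1}(nL+K^2+n\ln K)$, where $C_0$ is a large absolute constant. Let $\hat P_{LS}$ be a minimizer. For any $P_*\in\cB_1$, any $K$, $L$, $P\in\Im(K,L)$ and any $x>0$, with probability at least $1-e^{-x}$,
\[
\|\hat P_{LS}-P_*\|_F^2\le(1+\eps)\left[\|P-P_*\|_F^2+\Pen(K,L)+C_0x/\eps\right].
\]
\end{theorem}

Integration gives the same bound for the expected error, with $x=1$.

\section{Estimation with the exact remainder}

To reach the optimal constants, we reveal the node pairs in random order. A small first portion gives a pilot estimator. The bulk of the data is then used twice: once to aggregate over clusterings, and once to fit a correction of the node weights that is common to all of them. The two errors are nearly orthogonal. A small last portion handles the meta-partition and the unknown $K$, $L$, $\rho$. Section~\ref{sec:constr} gives the precise definition.

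\begin{theorem}\label{th:main}
For every $0<\eps\le1$ and $0<\gamma\le1/4$ there are an estimator $\hat P$ and constants $C,\kappa>0$, depending only on $\eps$ and $\gamma$, with the following property. For any $\rho\in[1/n,1]$, any $P_*\in\cB_\rho$, any $K$, $L$ with $L\le\kappa\rho n$, and any $P\in\Im_\gamma(K,L,\rho)$,
\begin{equation}\label{eq:main}
\EE\|\hat P-P_*\|_F^2\le(1+\eps)\left[\|P-P_*\|_F^2+\sigma^2(2nL+4n\ln K)\right]+C\sigma^2(n+K^2).
\end{equation}
\end{theorem}

The true matrix need not follow any block model. If $P_*=P^\circ$, then $\|P-P_*\|_F^2\le4\sigma^2n$, which the last term absorbs. Without regularity, the same estimator still attains each of the two constants separately.

\begin{theorem}\label{th:free}
The estimator of Theorem~\ref{th:main} also satisfies the following, for any $\rho\in[1/n,1]$ and any $K$, $L$.

\noindent(a) If $P_*\in\cB_\rho$ and $P\in\Im(K,L)$, then
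\[
\EE\|\hat P-P_*\|_F^2\le\|P-P_*\|_F^2+(4+\eps)\sigma^2n\ln K+C\sigma^2(nL+K^2).
\]
(b) If $P_*=P^\circ$ with $P\in\Im_0(K,L,\rho)$, then
\[
\EE\|\hat P-P_*\|_F^2\le(2+\eps)\sigma^2nL+C(\sigma^2n\ln K+K^2).
\]
\end{theorem}

Part (a) has leading constant exactly one and covers all matrices $P$ allowed in \eqref{eq:old}.

\section{The minimax risk across the hierarchy}

Let $\mathfrak R_\gamma=\inf_{\hat P}\sup\EE\|\hat P-P_*\|_F^2$, where the supremum is over $P_*=P^\circ$ with $P\in\Im_\gamma(K,L,\rho)$. In this section $\gamma\in[0,1/4]$ is fixed, while $K$, $L$ and $\rho$ depend on $n\to\infty$.

\begin{theorem}\label{th:lower}
If $K\to\infty$ and $L+\ln K=o(\rho n)$, then
\[
\mathfrak R_\gamma\ge(1-o(1))\,\sigma^2\left[2nL+4n\ln\min(K,\sqrt n)\right].
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $K\to\infty$, $L+\ln K=o(\rho n)$ and $K^2=o(nL+n\ln K)$. Then, for $\gamma>0$,
\[
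\mathfrak R_\gamma=(1+o(1))\,\sigma^2(2nL+4n\ln K).
\]
The same holds for $\gamma=0$ if $L=o(\ln K)$, or if $\ln K=o(L)$ and $K^2=o(\rho nL)$. In particular, the minimax risks of the unrestricted DCBM and PABM are equivalent to $4\sigma^2n\ln K$ and $2\sigma^2nK$, respectively.
\end{corollary}

The second condition says that the risk is small compared with $\rho^2n^2$, the order of the worst error of the zero estimator. The third holds for every $L$ when $K\le\sqrt n$, and it follows from the second in the PABM.

\section{Discussion}

Corollary~\ref{cor} gives the price of moving up the hierarchy. To first order, a network can be given $o(\ln K)$ meta-communities at no cost relative to the DCBM. The node weights cost as much as clustering at $L=2\ln K$, and they dominate beyond that point.

The results have limits. Our estimators, like the one in \eqref{eq:old}, search over all clusterings and are not computationally efficient. We do not know whether the additive formula holds without regularity when $L\asymp\ln K$. For bounded $K$, and when $K^2$ is not negligible, our upper bounds remain valid but we do not claim exact constants.

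\section{Proofs}

For a structure $m$, let $\cC_m$ be the cone of all real $n\times n$ matrices whose blocks under $z$ have the form
\begin{equation}\label{eq:cone}
\theta^{(k,k')}=b_{kk'}\,u_{k,c(k')}\,v_{k',c(k)}^T,\qquad b_{kk'}\in\RR,\quad u_{kl},v_{kl}\in\RR^{n_k}.
\end{equation}
No symmetry or sign condition is imposed, and empty communities are ignored. The cone contains all matrices \eqref{eq:model} with structure $m$. The lemmas are stated and proved in Section~\ref{sec:supp}.

\subsection{Proof of Theorem~\ref{th:ls}}

Let $\Xi=A-P_*$. If $\|\theta\|_F\le1$, Hoeffding's inequality gives $\PP(\ip{\Xi,\theta}>u)\le e^{-u^2}$. Let $S_m$ be the maximum of $\ip{\Xi,\theta}$ over the unit ball of $\cC_m$. By Lemma~\ref{lem:cone}(i),
\[
\ip{\Xi,\theta-\theta'}\le2S_m\|\theta-\theta'\|_F,\qquad\theta,\theta'\in\cC_m .
\]
Hence $S_m$ is at most twice the maximum over a $1/4$-net of that ball. By Lemma~\ref{lem:cone}(ii), the net can be taken to have at most $e^{Cd_m}$ points.

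Let $\theta_m$ be a point of $\cC_m$ nearest to $P$. For $\theta\in\cC_m$ we have $\|\theta_m-P\|_F\le\|\theta-P\|_F$ and $\|\theta-\theta_m\|_F\le2\|\theta-P\|_F$. Take a union bound over the nets and the directions $\theta_m-P$, using $\sum_me^{-R_m}\le1$. With probability at least $1-e^{-x}$,
\[
\ip{\Xi,\theta-P}\le C\sqrt{R_m+x}\;\|\theta-P\|_F\qquad\text{for all $m$ and all }\theta\in\cC_m .
\]
Let $\hat m$ be the selected structure and $a=\eps/(2+\eps)$. On this event,
\[
2\ip{\Xi,\hat P_{LS}-P}\le a\|\hat P_{LS}-P_*\|_F^2+a\|P-P_*\|_F^2+C_0(R_{\hat m}+x)/\eps .
\]
By the definition of the estimator,
\[
\|\hat P_{LS}-P_*\|_F^2\le\|P-P_*\|_F^2+2\ip{\Xi,\hat P_{LS}-P}+\Pen(K,L)-C_0R_{\hat m}/\eps .
\]
Combine the two displays and use $(1+a)/(1-a)=1+\eps$. \qed

\subsection{Construction of the estimator}\label{sec:constr}

\paragraph{Rules.}
Give the pairs $e=\{i,j\}$, $i\ne j$, independent uniform times $U_e\in[0,1]$, independent of $A$. For $t<1$, let
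\[
\cD_t=\{(e,U_e,A_e):U_e<t\},\qquad E_t=\{e:U_e\ge t\},\qquad
\ip{X,X'}_t=\frac2{1-t}\sum_{e\in E_t}X_eX'_e .
\]
A \emph{$t$-rule} is a symmetric matrix $f$ that is a function of $\cD_t$. Only its entries on $E_t$ matter, and its \emph{risk} is $\EE\|f-P_*\|_t^2$. For $t\le s<1$,
\begin{equation}\label{eq:mart}
\EE\left[\|f-P_*\|_s^2\mid\cD_t\right]=\|f-P_*\|_t^2 .
\end{equation}
A $t$-rule defines the estimator $\hat P_e=\EE[f_e\mid A,\,U_e\ge t]$, with zero diagonal. By Jensen's inequality, $\EE\|\hat P-P_*\|_F^2$ is at most the risk of $f$.

\paragraph{Constants.}
We choose, in this order, a small $\alpha\le1/8$, the number $M=36C_*/\alpha^2$ with $C_*$ from Lemma~\ref{lem:pilot}, a small $\delta\le\gamma/2$, and a small $\kappa$. Constants $C$ may depend on $\alpha$ and $\gamma$, but not on $\delta$ or $\kappa$. The symbol $o(R)$ stands for $R$ times a quantity that tends to zero as $\kappa\to0$, uniformly in $n,K,L,\rho$, for fixed $\alpha,\gamma,\delta$.

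Set $t=\alpha$ and $\tau=1-3\alpha$, and suppose for now that $\rho$ is known. Define
\[
Y_e=p_0+\frac{1-t}{\tau-t}\,(A_e-p_0)\,I(U_e<\tau),\qquad e\in E_t .
\]
Given $\cD_t$, these variables are independent with means $P_{*e}$. Since $\EE(A_e-p_0)^2=P_{*e}(1-2p_0)+p_0^2\le\sigma^2$,
\begin{equation}\label{eq:var}
\mathrm{Var}(Y_e\mid\cD_t)\le\frac{(1-t)\sigma^2}{1-4\alpha},\qquad(p_0-P_{*e})^2\le\sigma^2 .
\end{equation}

\paragraph{Candidates.}
We form four kinds of $\tau$-rules, each kind with total weight at most $1/4$.

\smallskip\noindent{\bf C1.} The pilot $\tilde P$ is the $t$-rule of Lemma~\ref{lem:pilot} for the set of all structures, with $\Gamma_m=R_m$. Its weight is $1/4$.

\smallskip\noindent{\bf C2.} Apply Lemma~\ref{lem:pilot} to each single structure $m$, with $\Gamma_m=d_m$. Aggregate the resulting rules over $[t,\tau)$ by Lemma~\ref{lem:agg}, with weights $e^{-R_m}$ and $\nu=\sigma^2$. The result has weight $1/4$.

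\smallskip\noindent{\bf C3.} For each structure, take the rule $\Pi_TY$ defined in Section~\ref{sec:free}, with weight $K^{-n}e^{-2K^2}/4$.

\smallskip\noindent{\bf C4.} Take any $K\ge L$ and any $g:[n]\to[L]$ with all $N_l\ge\gamma n/L$. Put $r^2=M\rho R$ and $G_{ij}=\max(\tilde P_{ij},\gamma\rho)$. For $x\in\RR^{n\times L}$, define
\[
(\Phi x)_{ij}=G_{ij}\,(x_{i,g(j)}+x_{j,g(i)}),\qquad V=\Phi(\RR^{n\times L}),\qquad V_\delta=\{\Phi x:\|x\|_\infty\le2\delta\}.
\]
The space $V$ does not depend on $z$. Let $\Pi$ be the orthogonal projector of $\RR^{E_t}$ onto the restriction of $V$. Lemma~\ref{lem:cover} provides finite sets $\cG$ of matrices, called \emph{groups}. For each group, let $h$ be its aggregate over $[t,\tau)$ from Lemma~\ref{lem:agg}, with uniform weights and $\nu=(1+\delta)\sigma^2$. Fix any $f^1\in\cG$, and let $\hat v$ minimize $\|Y-f^1-v\|_t$ over $v\in V_\delta$. The candidate is $h+\hat v$. Its weight is $e^{-2K}L^{-n}/4$ divided by the number of groups.

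\smallskip
Truncate all candidates to $[0,\rho]$, which can only reduce their errors. Aggregate them over $[\tau,\tau+\alpha)$ by Lemma~\ref{lem:agg}, with $\nu=\sigma^2$, and call the result $f_\rho$. For any candidate $f$ of weight $\pi$, which may be chosen as a function of $\cD_t$,
\begin{equation}\label{eq:select}
\text{risk of }f_\rho\ \le\ \EE\left[\|f-P_*\|_\tau^2+4\sigma^2\alpha^{-1}\ln(1/\pi)\right].
\end{equation}

\paragraph{Unknown $\rho$.}
Build $f_{\rho_j}$, with $\gamma/2$ in place of $\gamma$, for the distinct values $\rho_j=\min\{1,(1+\alpha)^j/n\}$, $j\ge0$. Aggregate these rules over $[\tau+\alpha,\tau+2\alpha)$, with weights $1/((j+1)(j+2))$ and $\nu=1/4$. This rule defines $\hat P$.

Rounding $\rho$ up to the nearest $\rho_j$ multiplies $\sigma^2$ by at most $1+\alpha$, and $\Im_\gamma(K,L,\rho)\subset\Im_{\gamma/2}(K,L,\rho_j)$. Since $j\le C\ln(en\rho)$, the last aggregation adds at most $\alpha\sigma^2n+C$ to the risk, and $\sigma^2n\ge1/4$. So it suffices to prove Theorems~\ref{th:main} and~\ref{th:free} for the risk of $f_\rho$.

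\subsection{Proof of Theorem~\ref{th:main}}

\paragraph{Localization.}
If $\|P-P_*\|_F>r/6$, then Lemma~\ref{lem:pilot} and the choice of $M$ bound the risk of C1 by $(1+\alpha)\|P-P_*\|_F^2$, and \eqref{eq:select} finishes the proof. Assume therefore that $\|P-P_*\|_F\le r/6$, and let $g$ be the meta-partition of $P$.

Call $(i,l)$ \emph{deficient} if more than $N_l/4$ nodes $j\in g^{-1}(l)$ have $j=i$ or $U_{ij}<t$. Since $t\le1/8$, Chebyshev's inequality bounds the probability of this by $C/N_l\le C\kappa$. Let $\Omega$ be the event that $\|\tilde P-P_*\|_F\le r/3$ and at most $\sqrt\kappa\,nL$ pairs are deficient. It is determined by $\cD_t$.

By Lemma~\ref{lem:pilot}, $Z=\|\tilde P-P_*\|_F^2$ satisfies $\EE(Z-r^2/18)_+\le C\rho$. On $\{Z>r^2/9\}$ we have $Z\le2(Z-r^2/18)$. Together with Markov's inequality for the number of deficient pairs, this gives
\begin{equation}\label{eq:bad}
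\EE\left[\|\tilde P-P_*\|_t^2\,I(\Omega^c)\right]\le C\rho+C\sqrt\kappa\,r^2 .
\end{equation}
On $\Omega^c$ we use C1 in \eqref{eq:select}.

On $\Omega$ we have $\|G-P\|_F\le\|\tilde P-P\|_F\le r$. By Lemma~\ref{lem:cover}, there are a group $\cG$, a matrix $f^*\in\cG$ and $v^*\in V_\delta$ with $\|f^*+v^*-P\|_F\le C\delta r$. Moreover, $\|v^*\|_t\le Cr$, and $\|f-P_*\|_t\le Cr$ for all $f\in\cG$. We use the candidate $h+\hat v$ of this group. Until the last step, expectations are conditional on $\cD_t$.

\paragraph{Decomposition of the error.}
Let $\bar f$ be the point of the convex hull of $\cG$ given by Lemma~\ref{lem:agg}, and put
\[
J(f,v)=\|f+v-P_*\|_t^2-\|f-P_*\|_t^2=\ip{2(f-P_*)+v,v}_t .
\]
With $\hat u=2(\bar f-P_*)+\hat v$, expanding the square gives
\begin{equation}\label{eq:dec}
\|h+\hat v-P_*\|_\tau^2=\|h-P_*\|_\tau^2+J(\bar f,\hat v)+\Delta_1+\Delta_2,
\end{equation}
where $\Delta_1=2\ip{h-\bar f,\hat v}_\tau$ and $\Delta_2=\ip{\hat u,\hat v}_\tau-\ip{\hat u,\hat v}_t$.

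\paragraph{The cost of clustering.}
Lemma~\ref{lem:agg} yields
\begin{equation}\label{eq:clust}
\EE\|h-P_*\|_\tau^2\le\|f^*-P_*\|_t^2+\frac{4(1+\delta)\sigma^2}{1-4\alpha}\ln|\cG| .
\end{equation}

\paragraph{The cost of the node weights.}
Let $\xi=Y-P_*$. Since $\dim V\le nL$, \eqref{eq:var} gives $\EE\|\Pi\xi\|_t^2\le2\sigma^2nL/(1-4\alpha)$. The matrix $\hat v$ is a projection onto a convex set, so
\[
J(f^1,\hat v)\le J(f^1,v^*)+2\ip{\xi,\hat v-v^*}_t-\|\hat v-v^*\|_t^2\le J(f^1,v^*)+\|\Pi\xi\|_t^2 .
\]
That set contains zero, so $\|\hat v\|_t\le\|\Pi(Y-f^1)\|_t$ and $\EE\|\hat v\|_t^2\le Cr^2$. By Lemma~\ref{lem:cover}(i), $|J(f,v)-J(f',v)|\le2\delta r\|v\|_t$ for $v\in V$ and $f,f'$ in the convex hull of $\cG$. Therefore
\begin{equation}\label{eq:weights}
\EE J(\bar f,\hat v)\le J(f^*,v^*)+\frac{2\sigma^2nL}{1-4\alpha}+C\delta r^2 .
\end{equation}

\paragraph{The cross terms.}
Every $v\in V_\delta$ has entries bounded by $4\delta\rho$. Apply \eqref{eq:l1} with $a=\gamma\rho/2$ and $b=(1+\delta)\rho$, noting that $b^2/(2\nu)\le4$. This gives $\sum_{e\in E_t}|h_e-\bar f_e|\le Cr^2/\rho$, and hence $|\Delta_1|\le C\delta r^2$.

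For fixed $u$ and $v\in V_\delta$, the difference $\ip{u,v}_\tau-\ip{u,v}_t$ is a sum of independent centered terms. By Hoeffding's inequality, it is sub-Gaussian with parameter $C\delta\rho\|u\|_t$. Let $S$ be its supremum over $v\in V_\delta$ and over $u$ in the unit balls of the spaces $V+\mathrm{span}(f-P_*)$, $f\in\cG$. By bilinearity, $S$ is at most twice a maximum over the $2^{nL}$ vertices of the cube and $1/2$-nets of these balls. This maximum has at most $2^{nL}5^{nL+1}|\cG|$ terms. So, by Lemma~\ref{lem:cover}(iii) and for small $\kappa$,
\[
\EE S^2\le C\delta^2\rho^2(nL+\ln|\cG|)\le C\delta^2\ln(C/\delta)\,r^2\le C\delta r^2 .
\]
Since $\hat u$ is a convex combination of the matrices $2(f-P_*)+\hat v$, we have $\Delta_2\le S\,(Cr+\|\hat v\|_t)$. Thus $\EE\Delta_2\le C\sqrt\delta\,r^2$.

\paragraph{Conclusion.}
We have
\[
\|f^*-P_*\|_t^2+J(f^*,v^*)=\|f^*+v^*-P_*\|_t^2\le\frac{\|P-P_*\|_F^2}{1-\alpha}+C\delta r^2 .
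\]
The weight of the candidate satisfies $\ln(1/\pi)\le n\ln L+4K+o(R)$. Combining \eqref{eq:select}--\eqref{eq:weights} with Lemma~\ref{lem:cover}(iii), we bound the risk of $f_\rho$ by
\[
\frac{1+\delta}{1-4\alpha}\left[\|P-P_*\|_F^2+\sigma^2(2nL+4n\ln K)\right]
+C\sigma^2\left[\sqrt\delta\,R+K^2\ln(C/\delta)+n\ln L+o(R)\right].
\]
Finally, $C\ln L\le\alpha L+C'$ for a constant $C'$. Choosing $\alpha$, then $\delta$, then $\kappa$ small enough gives \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{th:free}}\label{sec:free}

(a) By Lemmas~\ref{lem:agg} and~\ref{lem:pilot}, the risk of C2 is at most
\[
\|P-P_*\|_F^2+C\rho d+\frac{4\sigma^2(d+n\ln K)}{1-4\alpha}.
\]
Now apply \eqref{eq:select}.

(b) Fix the structure of $P$. Let $W_{kk'}$ be the sum of the entries of block $(k,k')$. Let $a_{kl}\in\RR^{n_k}$ list the sums $\sum_{j:g(j)=l}P_{ij}$ for the nodes $i$ of community $k$. Put $D_{kl}=1^Ta_{kl}$ and $u_{kl}=a_{kl}/D_{kl}$, taking the uniform probability vector if $D_{kl}=0$. By \eqref{eq:model},
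\[
P^{(k,k')}=W_{kk'}\,u_{k,c(k')}u_{k',c(k)}^T,\qquad W_{kk'}\le\min(D_{k,c(k')},D_{k',c(k)}).
\]
Mark with a tilde the same quantities computed from the matrix with entries $A_eI(U_e<t)/t$ and zero diagonal. Let $T$ be the space of matrices with blocks
\[
b_{kk'}\tilde u\tilde u'^T+\tilde W_{kk'}(x\tilde u'^T+\tilde ux'^T).
\]
Here unprimed vectors have index $(k,c(k'))$ and primed vectors have index $(k',c(k))$. The symmetric matrix $b$ and the vectors $x_{kl}\in\RR^{n_k}$ are free, so $\dim T\le d$. Candidate C3 is $\Pi_TY$, where $\Pi_T$ is the orthogonal projector of $\RR^{E_t}$ onto the restriction of $T$.

We first bound the distance from $P$ to $T$. A sum of independent centered vectors, of norms at most $C$ and total variance $s$, has fourth moment at most $3s^2+C^2s$. The only bias in $\tilde a$, $\tilde D$, $\tilde W$ comes from the missing diagonal. Its square is at most $(\sum_{z(i)=k}P_{ii})^2=\|P^{(k,k)}\|_F^2\le W_{kk}$. Hence, omitting indices,
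\[
\EE\|\tilde a-a\|^4+\EE(\tilde D-D)^4\le C(1+D)^2,\qquad\EE(\tilde W-W)^4\le C(1+W)^2 .
\]
Since $D(\tilde u-u)=\tilde a-a+(D-\tilde D)\tilde u$ and $\|u\|,\|\tilde u\|\le1$, we get $\EE\|\tilde u-u\|^4\le C(1+D)^{-2}$. The element of $T$ with $b=W$ and $x=u-\tilde u$ differs from $P$, in each block, by
\[
Wxx'^T+(W-\tilde W)(x\tilde u'^T+\tilde ux'^T).
\]
By the Cauchy--Schwarz inequality, this has expected squared norm at most $C$. Thus $\EE\|\Pi_TP_*-P_*\|_t^2\le CK^2$.

Next, condition on $\cD_t$ and on $U_e\ge\tau$, so that $Y_e=p_0$. By \eqref{eq:var}, the second moment of $(\Pi_T(Y-P_*))_e$ is at most $(1-t)\sigma^2/(1-4\alpha)$ times $\sum_{e'}(\Pi_T)_{ee'}^2=(\Pi_T)_{ee}$. Summing over $e$ gives $\EE\|\Pi_T(Y-P_*)\|_\tau^2\le2\sigma^2d/(1-4\alpha)$. By \eqref{eq:mart}, the risk of C3 is at most $2(1+\alpha)\sigma^2d/(1-4\alpha)+CK^2$, and \eqref{eq:select} completes the proof. \qed

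\subsection{Proofs of Theorem~\ref{th:lower} and Corollary~\ref{cor}}\label{sec:lower}

Let $Q$ be the largest power of two not exceeding $\min(K/L,\sqrt n)$. Since $\ln(2L)=o(L+\ln\min(K,\sqrt n))$, it suffices to prove the bound with $\ln Q$ in place of $\ln\min(K,\sqrt n)$. Passing to a subsequence, we may assume that $Q\to\infty$ or that $Q$ is bounded. In the second case $L\to\infty$, the term $n\ln Q$ is negligible, and we set $\beta=0$ below.

\paragraph{The prior.}
Fix $0<\eps\le1/4$ and a meta-partition $g$ whose class sizes differ by at most one. Let $S$ be the symmetric Sylvester--Hadamard matrix of order $Q$, so that $S_{ab}=\pm1$ and $S^2=QI$. Draw $y$ uniformly from the maps $[n]\to[Q]$ whose classes all have at most $2n/Q$ nodes, and put $s_{ij}=S_{y(i),y(j)}$. Independently, draw the entries of $x\in[0,\eps]^{n\times L}$ independently from the density $(2/\eps)\sin^2(\pi u/\eps)$, whose Fisher information is $4\pi^2/\eps^2$. Set
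\[
\beta^2=\frac{4(1-\eps)\sigma^2\ln Q}{p_0^2\,n},\quad p=\frac{p_0}{1+\beta},\quad
\mu_{ij}=p\,e^{-x_{i,g(j)}-x_{j,g(i)}},\quad P_{ij}=\mu_{ij}(1+\beta s_{ij}).
\]
Then $\beta\to0$. For large $n$ we have $P\in\Im_{1/4}(K,L,\rho)$, with communities indexed by $(g(i),y(i))$. Let $\hat P$ be any estimator, which we may take symmetric. Expectations below include the prior.

\paragraph{Separating the two costs.}
Let $\bar s_e=\EE[s_e\mid A,x]$. The graph $A$ can be obtained from a graph $A'$ with probabilities $p(1+\beta s_e)$ by keeping each edge with probability $\mu_e/p$. So, when $Q\to\infty$, Jensen's inequality and Lemma~\ref{lem:hidden} give $\sum_e\EE\bar s_e^2=o(n^2)$. Consequently,
\begin{align}
\EE\sum_e(\hat P_e-P_e)^2&=\EE\sum_e\left[(\hat P_e-\mu_e)^2+\beta^2\mu_e^2-2\beta\mu_e\bar s_e(\hat P_e-\mu_e)\right]\nonumber\\
&\ge(1-\eps)\,\EE\sum_e(\hat P_e-\mu_e)^2+(e^{-4\eps}-o(1))\tbinom n2\beta^2p_0^2 .\label{eq:split}
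\end{align}
For $Q\to\infty$ we have $\binom n2\beta^2p_0^2\sim2(1-\eps)\sigma^2n\ln Q$.

\paragraph{The node weights.}
For $a=(i,l)$, let $F_a$ be the set of pairs $\{i,j\}$ with $g(j)=l$. For large $n$, $|F_a|\ge n/(2L)$. Each pair lies in exactly two of these sets, and two distinct sets share at most one pair. Let $Z_a$ be the derivative in $x_a$ of the logarithm of the joint density of $(x,y,A)$, and put $\Psi_e=-\sum_{a:e\in F_a}Z_a/|F_a|$.

Integration by parts gives $\EE(\hat P_e-\mu_e)Z_a=-\EE\mu_e$ for $e\in F_a$. Hence
\[
\EE\sum_e(\hat P_e-\mu_e)\Psi_e\ge nL\,p\,e^{-2\eps}.
\]
Also $\EE Z_aZ_{a'}=\sum_{e\in F_a\cap F_{a'}}\EE[P_e/(1-P_e)]+4\pi^2\eps^{-2}I(a=a')$, so that
\[
\EE\sum_e\Psi_e^2\le\frac{p_0}{1-p_0}\sum_{a,a'}\frac{|F_a\cap F_{a'}|^2}{|F_a||F_{a'}|}+\frac{4\pi^2}{\eps^2}\sum_a\frac1{|F_a|}
=\frac{p_0\,nL}{1-p_0}+O(L^2/\eps^2).
\]
Since $L^2=o(\rho nL)$, the Cauchy--Schwarz inequality yields $\EE\sum_e(\hat P_e-\mu_e)^2\ge(e^{-4\eps}-o(1))\sigma^2nL$. Insert this into \eqref{eq:split}, multiply by two to obtain the Frobenius norm, and let $\eps\to0$. This proves Theorem~\ref{th:lower}.

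\paragraph{The corollary.}
The upper bounds follow from Theorems~\ref{th:main} and~\ref{th:free}, since $\eps$ is arbitrary. For the lower bound, if $K\le\sqrt n\ln n$, then $\ln\min(K,\sqrt n)\sim\ln K$. Otherwise $n\ln K=o(K^2)$, and the assumption on $K^2$ makes $n\ln K$ negligible compared with $nL$. \qed

\subsection{Supplementary statements and their proofs}\label{sec:supp}

\begin{lemma}\label{lem:cone}
The cone $\cC=\cC_m$ is closed and has the following properties.

\noindent(i) The difference of two elements of $\cC$ is a sum of four mutually orthogonal elements of $\cC$.

\noindent(ii) A set of points of $\cC$ at mutual distances greater than $\zeta$ has at most $(144r/\zeta)^{8d}$ points in any ball of radius $r\ge\zeta$.

\noindent(iii) If $\theta^0$ is a point of $\cC$ nearest to a matrix $X$, then $\|\theta-X\|_F^2\le\|\theta^0-X\|_F^2+4\|\theta-\theta^0\|_F^2$ for all $\theta\in\cC$.
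\end{lemma}

\begin{proof}
We may take all vectors in \eqref{eq:cone} of unit length. Then $\|\theta\|_F=\|b\|_F$, and closedness follows by compactness.

(i) Let $\theta,\theta^0\in\cC$. Split each $u_{kl}$ into its components parallel and orthogonal to $u^0_{kl}$, and likewise each $v_{kl}$. This gives $\theta=\theta_{00}+\theta_{10}+\theta_{01}+\theta_{11}$, where the index 1 marks an orthogonal component. The matrices $\theta_{00}-\theta^0$, $\theta_{10}$, $\theta_{01}$, $\theta_{11}$ lie in $\cC$ and are orthogonal in every block.

(ii) Let $\|\theta\|_F\le s$ and $0<\omega\le1$. Replace the unit vectors by points of $\omega$-nets of their spheres, and $b$ by a point of an $\omega s$-net of its ball. This moves $\theta$ by at most $3\omega s$, and there are at most $(3/\omega)^{2nL+K^2}$ outcomes. By (i) with $s=2r$, the part of $\cC$ in a ball of radius $r$ is covered by $(3/\omega)^{8d}$ balls of radius $24\omega r$. Take $\omega=\zeta/(48r)$.

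(iii) The four matrices $\theta_{00}+s\theta_{10}+s'\theta_{01}+ss'\theta_{11}$, with $s,s'=\pm1$, lie in $\cC$. They have mean $\theta_{00}$ and are all at distance $\|\theta-\theta^0\|_F$ from $\theta^0$. The line through $\theta^0$ and $\theta_{00}$ lies in $\cC$, so $\ip{X-\theta^0,\theta_{00}-\theta^0}=0$. Hence the four values of $\|\cdot-X\|_F^2-\|\theta^0-X\|_F^2$ add up to $4\|\theta-\theta^0\|_F^2$. Each is nonnegative, and one of the four matrices is $\theta$.
\end{proof}

\begin{lemma}\label{lem:agg}
Let $0\le t<\tau<1$, $0\le a\le b$, and let $\nu>0$ satisfy $p(1-p)\le\nu$ on $[a,b]$. Consider finitely many $t$-rules $f^j$ with entries in $[a,b]$ and weights $\pi_j>0$, $\sum_j\pi_j\le1$. The family and the weights may depend on $\cD_t$. There is a $\tau$-rule $h$ with entries in $[a,b]$ such that, for every $P_*$,
\[
\EE\left[\|h-P_*\|_\tau^2\mid\cD_t\right]\le\min_j\left\{\|f^j-P_*\|_t^2+\frac{4\nu}{\tau-t}\ln\frac1{\pi_j}\right\}.
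\]
If $a>0$, there is also a random $\bar f$ in the convex hull of the $f^j$ with
\begin{equation}\label{eq:l1}
\sum_{e\in E_t}|h_e-\bar f_e|\le\frac{\exp(b^2/(2\nu))}{2a}\,\max_j\sum_{e\in E_t}(f^j_e-P_{*e})^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\eta=1/(2\nu)$ and $\phi(p)=\exp(-\eta p^2)$. For $s\in[t,\tau]$, define probabilities $w_j(s)$ and numbers $h_e(s)\in[a,b]$ by
\[
w_j(s)\propto\pi_j\prod_{e:\,t\le U_e<s}\phi(A_e-f^j_e),\qquad\phi(h_e(s))=\sum_jw_j(s)\phi(f^j_e).
\]
The curve $(\phi(p),\phi(1-p))$ has slope $-p^{-1}(1-p)e^{\eta(2p-1)}$. The derivative of this slope in $p$ has the sign of $1-2\eta p(1-p)\ge0$. Since $\phi$ decreases on $[a,b]$, the curve is the graph of a concave function. Hence $\phi(A_e-h_e(s))\ge\sum_jw_j(s)\phi(A_e-f^j_e)$ for both values of $A_e$. Multiply these inequalities at the times $s=U_e$. The right-hand sides telescope, and we obtain
\[
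\sum_{e:\,t\le U_e<\tau}\left[(A_e-h_e(U_e))^2-(A_e-f^j_e)^2\right]\le2\nu\ln(1/\pi_j).
\]
Condition on $\cD_t$. Given $U_e=s$, the data $\cD_s$ are independent of $A_e$ and have the same law as given $U_e\ge s$. Taking expectations, we get
\[
\int_t^\tau\left(\EE\left[\|h(s)-P_*\|_s^2\mid\cD_t\right]-\|f^j-P_*\|_t^2\right)ds\le4\nu\ln(1/\pi_j).
\]
Let $h$ be the average of $h(s)$ over $[t,\tau]$. The first claim follows from convexity and \eqref{eq:mart}.

Let $\bar f$ be the average of $\bar f(s)=\sum_jw_j(s)f^j$. On $[a,b]$ we have $|\phi''|\le2\eta$ and $|\phi'|\ge2\eta a\phi(b)$. By Taylor's formula, $|h_e(s)-\bar f_e(s)|$ is at most $1/(2a\phi(b))$ times the variance of $f^j_e$ under $w(s)$. That variance is at most $\sum_jw_j(s)(f^j_e-P_{*e})^2$, which gives \eqref{eq:l1}.
\end{proof}

\begin{lemma}\label{lem:pilot}
Let $0<t\le1/2$, and consider a set of structures with numbers $\Gamma_m\ge d_m$, $\sum_me^{-\Gamma_m}\le1$. There is a $t$-rule $\tilde P\in\cB_\rho$ such that, for all $P_*\in\cB_\rho$, all $m$ in the set, all $P\in\cC_m$ and $x>0$,
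\begin{gather*}
\EE\|\tilde P-P_*\|_t^2\le\|P-P_*\|_F^2+C_*\rho\Gamma_m/t,\\
\PP\left\{\|\tilde P-P_*\|_F^2>\|P-P_*\|_F^2+C_*\rho(\Gamma_m+x)/t\right\}\le e^{-x},
\end{gather*}
where $C_*\ge1$ is an absolute constant.
\end{lemma}

\begin{proof}
All constants in this proof are absolute. Put $\zeta_m^2=\rho\Gamma_m/t$. Let $\mathcal N_m$ be a maximal subset of $\{\theta\in\cC_m:\|\theta\|_F\le n\}$ with mutual distances greater than $\zeta_m$. Let $\mathcal N$ be the disjoint union of these sets, and put $\pen(\theta)=C_1\zeta_m^2$ on $\mathcal N_m$. A point of $\cC_m$ nearest to $P_*$ has norm at most $n$. So, by Lemma~\ref{lem:cone}(iii), some $\theta_0\in\mathcal N_m$ satisfies
\begin{equation}\label{eq:net}
\|\theta_0-P_*\|_F^2\le\|P-P_*\|_F^2+4\zeta_m^2 .
\end{equation}
Let $X_\theta$ be the projection of $\theta$ onto the convex set $\cB_\rho$, and let $F_\theta$ be the pair $(X_\theta,\theta-X_\theta)$. Then $\|F_\theta-(P_*,0)\|\le\|\theta-P_*\|_F$.

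Put $\tilde A_e=A_eI(U_e<t)/t$. For a probability vector $\mu$ on $\mathcal N$, a subscript $\mu$ denotes the $\mu$-average. Choose $\mu$ to minimize
\[
\tfrac12\|F_\mu-(\tilde A,0)\|^2+\sum_\theta\mu_\theta\left[\tfrac12\|F_\theta-(\tilde A,0)\|^2+\pen(\theta)\right],
\]
and set $\tilde P=X_\mu$. Write $\Delta_\theta=X_\theta-X_{\theta_0}$ and $D_\theta=\|F_\theta-F_{\theta_0}\|^2$. Then $\|\Delta_\theta\|_F^2\le D_\theta$ and $\|\theta-\theta_0\|_F^2\le2D_\theta$. The derivative of the criterion at $\mu$ toward the point mass at $\theta_0$ is nonnegative. After rearranging, this gives
\begin{equation}\label{eq:Q}
\|\tilde P-P_*\|_F^2\le\|\theta_0-P_*\|_F^2+\pen(\theta_0)+\sum_\theta\mu_\theta\left[2\ip{\tilde A-P_*,\Delta_\theta}-\tfrac12D_\theta-\pen(\theta)\right].
\end{equation}
Let $w_e=I(U_e\ge t)/(1-t)-1$, which is centered and bounded by one. For $\iota\in\{0,1\}$, define
\begin{gather*}
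Z^\iota_{\theta\theta'}=2\sum_e\Big\{\left[\tilde A-P_*+\iota w(X_{\theta_0}-P_*)\right](\Delta_\theta+\Delta_{\theta'})+\iota w\Delta_\theta\Delta_{\theta'}\Big\}_e,\\
T_\iota=\max_{\theta,\theta'}\left[Z^\iota_{\theta\theta'}-\tfrac14(D_\theta+D_{\theta'})-\tfrac12(\pen(\theta)+\pen(\theta'))\right],
\end{gather*}
with products taken entrywise. Averaging over $\mu\otimes\mu$ shows that the sum in \eqref{eq:Q} is at most $T_0$. Since $\|X\|_t^2=2\sum_e(1+w_e)X_e^2$, it also shows that
\begin{equation}\label{eq:Q2}
\|\tilde P-P_*\|_t^2\le\|\theta_0-P_*\|_F^2+\pen(\theta_0)+T_1+2\sum_ew_e(X_{\theta_0}-P_*)_e^2 .
\end{equation}
The last term has mean zero.

The summands of $Z^\iota_{\theta\theta'}$ are independent, centered and bounded by $C\rho/t$. Their total variance is at most $C\rho(D_\theta+D_{\theta'})/t$. For $\lambda=c_0t/\rho$ with $c_0$ small, Bernstein's bound gives $\EE\exp(\lambda Z^\iota_{\theta\theta'})\le\exp(\lambda(D_\theta+D_{\theta'})/8)$. Thus
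\[
\left(\EE e^{\lambda T_\iota}\right)^{1/2}\le\sum_{\theta\in\mathcal N}\exp\left(-\lambda\|\theta-\theta_0\|_F^2/16-\lambda\,\pen(\theta)/2\right).
\]
Split each $\mathcal N_{m'}$ into shells of width $\zeta_{m'}$ around $\theta_0$. By Lemma~\ref{lem:cone}(ii), its contribution is at most
\[
e^{-c_0C_1\Gamma_{m'}/2}\Big[\sum_{j\ge1}(144j)^8e^{-c_0(j-1)^2/16}\Big]^{\Gamma_{m'}}\le e^{-\Gamma_{m'}}
\]
if $C_1$ is large. So $\EE e^{\lambda T_\iota}\le1$, whence $\EE T_1\le0$ and $\PP(T_0>x/\lambda)\le e^{-x}$. Now use \eqref{eq:net}--\eqref{eq:Q2}.
\end{proof}

The next lemma expresses that the local models are almost parallel.

\begin{lemma}\label{lem:cover}
In the setting of C4, let $\mathcal U$ be the set of $P\in\Im_\gamma(K,L,\rho)$ with meta-partition $g$ and $\|P-G\|_F\le r$. From $\cD_t$ one can construct finitely many finite groups $\cG$ of symmetric matrices with the following properties.

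\noindent(i) Each $f\in\cG$ has entries in $[\gamma\rho/2,(1+\delta)\rho]$, and $\|f-G\|_F\le Cr$. If $f,f'$ are in the same group, then $\|\Pi(f-f')\|_t\le\delta r$.

\noindent(ii) For each $P\in\mathcal U$ there are $f$ in some group and $v\in V_\delta$ with $\|f+v-P\|_F\le C\delta r$.

\noindent(iii) If $L\le\kappa\rho n$ and at most $\sqrt\kappa\,nL$ pairs $(i,l)$ are deficient, then there are $e^{o(R)}$ groups, and each has $\ln|\cG|\le n\ln K+K^2\ln(C/\delta)+o(R)$.
\end{lemma}

\begin{proof}
The conditions of (iii) are used only for counting. For $x\in\RR^{n\times L}$, let $|x|^2=\sum_{i,l}N_lx_{il}^2$, so that $\|\Phi x\|_F\le2\rho|x|$. Let $[x]$ be the nearest point of the lattice $\delta\mathbb Z^{n\times L}$. If $|x|\le Cr/\rho$, the integer array $[x]/\delta$ has $\ell_1$ norm at most
\[
4\delta^{-2}\sum_{i,l}x_{il}^2\le C\delta^{-2}\,\frac{Lr^2}{n\rho^2}\le C\delta^{-2}\kappa R .
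\]
There are at most $\binom{2nL+s}{s}$ integer arrays of $\ell_1$ norm at most $s$, and $nL\le R$. Hence
\begin{equation}\label{eq:count}
[x]\text{ takes $e^{o(R)}$ values on the set }\{|x|\le Cr/\rho\}.
\end{equation}

\emph{Step 1: representatives.} Fix one of the at most $K^n$ clusterings $z$ that occur in $\mathcal U$. Together with $g$, it determines $c$ on the nonempty communities. Fix $P^0\in\mathcal U$ with this clustering. Any other such $P$ can be written as
\[
\ln(P_{ij}/P^0_{ij})=b_{ij}+x_{i,g(j)}+x_{j,g(i)},
\]
where $b$ is constant on blocks and $\sum_{z(i)=k}x_{il}=0$ for all $k,l$. The three terms are orthogonal, and the logarithm is $1/(\gamma\rho)$-Lipschitz on $[\gamma\rho,\rho]$. So $\|b\|_F^2+2|x|^2\le(2r/(\gamma\rho))^2$.

Divide the range of $b$ into at most $(C/\delta)^{K^2}$ cells of diameter $\delta r/\rho$. Classify the matrices of $\mathcal U$ by $z$, by the cell of $b$ and by $[x]$, and pick one representative from each class. By \eqref{eq:count}, the logarithm of their number is at most $n\ln K+K^2\ln(C/\delta)+o(R)$.

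Let $P'$ represent $P$. Then $\ln(P_{ij}/P'_{ij})=b'_{ij}+u_{ij}$ with $u_{ij}=x'_{i,g(j)}+x'_{j,g(i)}$, where $\|b'\|_F\le\delta r/\rho$, $\|x'\|_\infty\le\delta$ and $\|u\|_F\le Cr/\rho$. Entrywise,
\[
P-P'-\Phi x'=(P-P'e^u)+P'(e^u-1-u)+(P'-G)u .
\]
The three terms are bounded by $3\rho|b'_{ij}|$, $2\delta\rho|u_{ij}|$ and $2\delta|P'_{ij}-G_{ij}|$, respectively. Therefore
\begin{equation}\label{eq:lin}
\|P-P'-\Phi x'\|_F\le C\delta r .
\end{equation}

\emph{Step 2: groups.} Let $X_0$ be the space of those $x$ that vanish at the deficient pairs and satisfy $\sum_{g(i)=l'}x_{il}=0$ for all $l,l'$. For $x\in X_0$, the sum of $(x_{i,g(j)}+x_{j,g(i)})^2$ over all $(i,j)$ equals $2|x|^2$. The terms with $i=j$ or $U_{ij}<t$ contribute at most $4\sum_{i,l}(N_l/4)x_{il}^2=|x|^2$. Hence $\|\Phi x\|_t\ge\gamma\rho|x|$ on $X_0$.

Working in $\RR^{E_t}$, let $V_1$ be the orthogonal complement of $\Phi X_0$ in $V$. Under (iii), $\dim V_1\le L^2+\sqrt\kappa\,nL=o(R)$. For each representative, write
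\[
\Pi(P'-G)=\Phi y+v_1,\qquad y\in X_0,\quad v_1\in V_1 .
\]
Then $|y|\le Cr/\rho$ and $\|v_1\|_t\le2r$. Divide the range of $v_1$ into at most $(C/\delta)^{\dim V_1}$ cells of diameter $\delta r$. Replace $P'$ by $f=P'-\Phi(y-[y])$, and group these matrices by $[y]$ and by the cell of $v_1$. With \eqref{eq:count}, this proves (iii).

The entries of $y-[y]$ are bounded by $\min(|y_{il}|,\delta/2)$. So $f-P'$ has entries bounded by $\delta\rho$ and norm at most $Cr$. Also $\Pi(f-G)=\Phi[y]+v_1$. This proves (i). Finally, (ii) follows from \eqref{eq:lin} with $v=\Phi(x'+y-[y])$.
\end{proof}

\begin{lemma}\label{lem:hidden}
Let $y$ and $s$ be as in Section~\ref{sec:lower}, with $Q\to\infty$ and $Q^2\le n$. Put $N=\binom n2$ and $\ell=n\ln Q$. Suppose that $p\le1/2$, $\beta\to0$ and $\mathcal I:=N\beta^2p/(2(1-p))\sim(1-\eps)\ell$. If $A'$ has edge probabilities $p(1+\beta s_e)$, then $\sum_e\EE(\EE[s_e\mid A'])^2=o(n^2)$.
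\end{lemma}

\begin{proof}
For two labelings $y,y'$, define the overlap $q=N^{-1}\sum_es_es'_e$. The sum in the statement equals $N\,\EE q$ when $y'$ is drawn from the posterior. So it suffices to show that $\PP(q\ge u_0^2)\to0$ for every fixed $u_0>0$.

\emph{Step 1: the overlap under the prior.} Let $y,y'$ be independent draws from the prior. We claim that, for fixed $u\in(0,1]$,
\begin{equation}\label{eq:overlap}
\PP(q\ge u^2)\le\exp\{-(u-o(1))\ell\}.
\end{equation}
Let $W_{ab}$ be the fraction of nodes with $(y(i),y'(i))=(a,b)$. Then $q=\ip{W,SWS}+O(1/n)$ and $\|W\|_F^2\le2/Q$. Call a cell $(a,b)$ heavy if $W_{ab}>1/(Q\ln Q)$. Let $w$ be the total mass of the heavy cells, and let $W'$ be $W$ with these cells set to zero. Then $\|W'\|_F^2\le1/(Q\ln Q)$ and $\|SW'S\|_F=Q\|W'\|_F$, so
\[
\ip{W,SWS}\le w^2+2Q\|W\|_F\|W'\|_F=w^2+o(1).
\]
Thus $q\ge u^2$ forces at least $(u-o(1))n$ nodes into a set of at most $Q\ln Q$ cells. For independent uniform labels, this has probability at most $2^{Q^2}2^n(Q^{-1}\ln Q)^{(u-o(1))n}$. There are at most $4^n$ vectors of class sizes, and the most probable one has all sizes at most $2n/Q$. So conditioning on the size constraints costs a factor of at most $16^n$. Since $Q^2\le n=o(\ell)$, \eqref{eq:overlap} follows.

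\emph{Step 2: truncation.} Let $\EE_0$ refer to the graph with constant edge probability $p$. The likelihood ratio of $y$ is $\Lambda_y=\prod_e(1+s_e\zeta_e)$, where $\zeta_e=\beta(A'_e-p)/(1-p)$. Here $\EE_0\zeta_e=0$, $\EE_0\zeta_e^2=2\mathcal I/N$ and $|\zeta_e|\le\beta$. A second order expansion of each factor gives, uniformly in $a,b\in[0,2]$ and in $y,y'$,
\begin{equation}\label{eq:mgf}
\EE_0\Lambda_y^a\Lambda_{y'}^b\le\exp\left\{\mathcal I\left[a(a-1)+b(b-1)+2abq+o(1)\right]\right\}.
\end{equation}
Put $\omega=\eps u_0/4$, and let $\bar\Lambda$ be the prior average of $\Lambda_y$. From now on, $y$ is the true labeling and $y'$ is a posterior draw. Markov's inequality and \eqref{eq:mgf}, with $a=1+\omega/2$ and $b=0$, give
\[
\PP\left(\Lambda_y>e^{(1+\omega)\mathcal I}\right)\le\exp\{-(\omega^2/4-o(1))\mathcal I\}.
\]
The same holds for $y'$, because $(y',A')$ has the law of $(y,A')$. Also $\PP(\bar\Lambda<e^{-\omega\mathcal I})\le e^{-\omega\mathcal I}$.

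The triple $(y,y',A')$ has density $\Lambda_y\Lambda_{y'}/\bar\Lambda$ with respect to the product of two priors and the law under $\EE_0$. For $q>0$ take $a=1/(1+q)$. Outside the three exceptional events above, the density is at most $\exp\{\omega\mathcal I+2(1-a)(1+\omega)\mathcal I\}(\Lambda_y\Lambda_{y'})^a$. By \eqref{eq:mgf}, the $\EE_0$-expectation of this bound is at most
\[
\exp\left\{\mathcal I\left[\frac{2q}{1+q}+2\omega+o(1)\right]\right\}\le\exp\left\{\mathcal I\left[\sqrt q+2\omega+o(1)\right]\right\}.
\]
Cover the range $[u_0,1]$ of $\sqrt q$ by finitely many intervals $[u,u+\omega]$ with $u\ge u_0$. By \eqref{eq:overlap}, each of them contributes at most
\[
\exp\{\ell\,[(1-\eps)(u+3\omega)-u+o(1)]\}\le\exp\{-\ell(\omega-o(1))\}\to0 .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{} Banks, J., Moore, C., Vershynin, R., Verzelen, N., Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. \emph{IEEE Trans. Inform. Theory} 64.
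\bibitem{} Bhadra, S., Tang, M., Sengupta, S. (2025). A unified framework for community detection and model selection in blockmodels. arXiv:2505.22459.
\bibitem{} Birg\'e, L., Massart, P. (2007). Minimal penalties for Gaussian model selection. \emph{Probab. Theory Related Fields} 138.
\bibitem{} Catoni, O. (2004). \emph{Statistical Learning Theory and Stochastic Optimization}. Springer.
\bibitem{} Dai, D., Rigollet, P., Zhang, T. (2012). Deviation optimal learning using greedy $Q$-aggregation. \emph{Ann. Statist.} 40.
\bibitem{} Gao, C., Lu, Y., Zhou, H.H. (2015). Rate-optimal graphon estimation. \emph{Ann. Statist.} 43.
\bibitem{} Gill, R.D., Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.
\bibitem{} Haussler, D., Kivinen, J., Warmuth, M.K. (1998). Sequential prediction of individual sequences under general loss functions. \emph{IEEE Trans. Inform. Theory} 44.
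\bibitem{} Karrer, B., Newman, M.E.J. (2011). Stochastic blockmodels and community structure in networks. \emph{Phys. Rev. E} 83.
\bibitem{} Klopp, O., Lu, Y., Tsybakov, A.B., Zhou, H.H. (2019). Structured matrix estimation and completion. \emph{Bernoulli} 25.
\bibitem{} Klopp, O., Tsybakov, A.B., Verzelen, N. (2017). Oracle inequalities for network models and sparse graphon estimation. \emph{Ann. Statist.} 45.
\bibitem{} Lecu\'e, G., Rigollet, P. (2014). Optimal learning with $Q$-aggregation. \emph{Ann. Statist.} 42.
\bibitem{} Niles-Weed, J., Zadik, I. (2020). The all-or-nothing phenomenon in sparse tensor PCA. arXiv:2007.11138.
\bibitem{} Noroozi, M., Pensky, M. (2020). The hierarchy of block models. arXiv:2002.02610.
\bibitem{} Noroozi, M., Rimal, R., Pensky, M. (2021). Estimation and clustering in popularity adjusted block model. \emph{J. R. Stat. Soc. B} 83. arXiv:1902.00431.
\bibitem{} Sengupta, S., Chen, Y. (2018). A block model for node popularity in networks with community structure. \emph{J. R. Stat. Soc. B} 80.
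\bibitem{} Vovk, V. (1990). Aggregating strategies. \emph{Proc. Third Workshop on Computational Learning Theory}.
\end{thebibliography}

\end{document}
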